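# Echoes of the Support: Smoothness of Generalized Functional ANOVA Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a smooth function has smooth main effects in the generalized functional ANOVA when part of predictor space has no weight. The answer is governed by the path of a rook bouncing around the boundary of the support. A corner creates a singularity that is repeated along this path, exactly one derivative milder at each bounce. As a result, the main effects of $xy$ under uniform measure on a tilted rectangle may be infinitely differentiable on no interval.

Rounding the corners restores smoothness but not analyticity. For uniform measure on an analytic oval, we prove that every analytic function has analytic main effects if and only if the oval becomes an ellipse after an analytic transformation of each variable separately. The results extend to any number of inputs when the variable of interest depends on the others through a single index and the others are fitted as one block.

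**Keywords:** main effects, dependent inputs, chess billiards, rotation number, analyticity

## 1 Introduction

Hooker (2007) proposed the weighted functional ANOVA as a way of describing a function without using its values in regions that contain no data. With two inputs and a weight $w$ supported on a set $\Omega$, the main effects of $F$ are the functions $f$ and $g$ that minimize

$$\int_\Omega \{F(x,y)-f(x)-g(y)\}^2\,w(x,y)\,dx\,dy .$$

They are plotted, and their features are read as features of $F$. The values of $F$ outside $\Omega$ cannot influence the plots, but the shape of $\Omega$ can. We ask how much roughness that shape introduces when $F$ has none.

### 1.1 Rough effects from a smooth function

Hooker's motivating example, uniform measure on a square with one quadrant removed, suggests that the answer is very little. There the conditional expectation of any $g(y)$ given $x$ is constant on each side of the notch, so $f$ differs from $E(F\mid x)$ by a single step. This happens because all the edges are parallel to the axes.

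Consider instead $F(x,y)=xy$ with uniform measure on

$$\Omega_A=\{|x+y|\le A,\ |x-y|\le 1\},\qquad A>1. \tag{1}$$

The inputs have correlation $(A^2-1)/(A^2+1)$. The conditional expectation $E(F\mid x)$ consists of three polynomial pieces. When the correlation is $0.6$, so that $A=2$, the main effect also has finitely many smooth pieces. When the correlation is $0.5$, so that $A=\sqrt3$, we will show that **the main effect is $C^\infty$ on no interval**.

### 1.2 A further desideratum

Hooker asks that effects be comprehensible, optimal, exact for additive functions and faithful to the measure. It is natural to add that they should be as smooth as the function they describe. We determine when this holds for three kinds of support, defined in Section 2.

**Polygons.** Start at a corner and move to the opposite boundary, vertically and horizontally in turn. A singularity created at the corner reappears at every move. A typical smooth $F$ has finitely many singularities, countably many or a dense set of them, according to the behavior of these paths (Theorem 4.1). This holds for every weight that is smooth and positive on the polygon.

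**Smooth ovals.** Smooth functions always have smooth effects (Theorem 5.1).

**Analytic ovals.** Under a uniform weight, or any analytic product weight truncated to $\Omega$, analyticity is inherited exactly when $\Omega$ is an ellipse up to transformations of the individual variables (Theorem 6.1). This is our main result.

### 1.3 Earlier work

Under a product measure, ANOVA components inherit smoothness (Basu and Owen 2017) and can even gain it (Griebel, Kuo and Sloan 2010). For dependent inputs, Stone (1994) obtains rates of estimation on a rectangle by assuming that the components are smooth. The explicit representation of Ferrere et al. (2026) is also confined to rectangles. On other supports, Boman (1984) and Il Idrissi et al. (2025) address closedness, existence and uniqueness. We know of no earlier analysis of the regularity of the effects on such supports.

The rook's path is known as the *chess billiard*. John (1941) introduced it, together with the use of marginal transformations, to study the Dirichlet problem for the wave equation. It also controls the singularities of internal waves (Dyatlov, Wang and Zworski 2025), including those that issue from corners (Li 2023).

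Our normal equations resemble differential equations with a deviating argument. For delay equations it is classical that a discontinuity propagates forward while becoming milder (Bellen and Zennaro 2003). Mallet-Paret and Nussbaum (2014) showed that smooth solutions of analytic delay equations can fail to be analytic at expanding periodic points of the time shift. Our criterion is necessary and sufficient, and its proof also covers maps with no periodic points. The gluing used in that proof is the enveloping space of a partial action (Abadie 2003). The idea of looking for complex orbits that leave the real circle and return comes from Pérez-Marco (1997), although we do not use his theorems.

### 1.4 Structure of the paper

Section 2 constructs the effects and Section 3 gives the law by which singularities propagate. Sections 4, 5 and 6 treat polygons, smooth ovals and analytic ovals. Section 7 works out two examples, and Section 8 passes to higher dimensions.

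## 2 The functional ANOVA on a planar support

Let $\Omega$ be the closed region bounded by a Jordan curve $\Gamma$. We assume that each coordinate is strictly monotone on both arcs of $\Gamma$ between its minimum and its maximum, and that the four resulting *extreme points* are distinct. Then, for compact intervals $I_1$ and $I_2$,

$$\Omega=\{x\in I_1,\ a(x)\le y\le b(x)\}=\{y\in I_2,\ \tilde a(y)\le x\le\tilde b(y)\}.$$

**Definition 2.1.** Such a region is a *polygon* if $\Gamma$ is polygonal. It is an *oval* if $\Gamma$ is a regular smooth curve on which each coordinate has exactly two critical points, both nondegenerate.

Convexity is not required. Throughout, smooth means $C^\infty$, and a function is smooth or analytic on a closed set if it has such an extension to a neighborhood. The weight $w$ is smooth and positive on $\Omega$, and $E$ denotes expectation under the normalized weight.

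We absorb the constant term into $f$, so that $Eg=0$, and write $R=F-f-g$ for the interaction. Hooker's integral conditions are

$$\int_{a(x)}^{b(x)}Rw\,dy=0,\qquad \int_{\tilde a(y)}^{\tilde b(y)}Rw\,dx=0 . \tag{2}$$

Put $m_1=E(F\mid x)$, $m_2=E(F\mid y)$ and $p(x)=\int_a^b w\,dy$.

**Lemma 2.1.** *For continuous $F$, (2) has a unique square integrable solution with $Eg=0$. It is continuous on the closed intervals, and*

$$\|f\|_\infty+\|g\|_\infty\le C(\|m_1\|_\infty+\|m_2\|_\infty).$$

*Proof.* Let $K_1g=E(g\mid x)$, $K_2f=E(f\mid y)$ and $K(f,g)=(K_1g,K_2f)$. Conditional expectations of continuous functions extend continuously to the endpoints, where they become point evaluations. So (2) is the equation $(I+K)(f,g)=(m_1,m_2)$ in $C(I_1)\times C(I_2)$.

On compact subsets of the open intervals, each $K_i$ sends bounded sets to uniformly Lipschitz families. As $x$ tends to an endpoint of $I_1$, the range $[a(x),b(x)]$ shrinks to an interior point of $I_2$. Hence $K_1K_2$ sends bounded sets to families that are equicontinuous at the endpoints too. The same holds for $K_2K_1$. Thus $K^2$ is compact, and $I+K$ is Fredholm of index zero.

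If $(I+K)(f,g)=0$ with $f,g$ square integrable, then $E|f+g|^2=0$. Considering small rectangles in $\Omega$ shows that $f=-g$ is constant. The kernel therefore has dimension one, and the range has codimension one. The range lies in the hyperplane $Em_1=Em_2$, so it equals that hyperplane. The bound follows from the open mapping theorem. □

Let $\sigma_1:\Gamma\to\Gamma$ exchange the ends of each vertical chord, and let $\sigma_2$ do the same for horizontal chords. These are orientation-reversing involutions, each fixing two extreme points. The chess billiard map is $\gamma=\sigma_2\sigma_1$. It has no fixed point, because $\sigma_1z=\sigma_2z$ would make $z$ extreme for both coordinates.

We use three facts about orientation-preserving circle homeomorphisms.

1. Periodic points exist exactly when the rotation number is rational. In that case every orbit approaches a periodic orbit in each direction of time (Poincaré).
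2. If the map is piecewise linear with irrational rotation number, every half-orbit is dense (Denjoy's theorem; Herman 1979, Chapter VI).
3. An analytic diffeomorphism with Diophantine rotation number is analytically conjugate to a rotation (Herman 1979; Yoccoz 1984).

## 3 Propagation along chords

From now on $F$ is smooth. For a vertical chord $t$ of positive length above $x_0$, its *order* $r(t)\in\{0,1,\dots,\infty\}$ is the supremum of those $n$ for which $f$ is $C^n$ near $x_0$. The order of a horizontal chord is defined in the same way from $g$. A boundary point is *ordinary* if it is neither a corner nor an extreme point.

**Lemma 3.1.** *Suppose both ends of $t$ are ordinary, and let $t'$ and $t''$ be the perpendicular chords through them. Then*

$$r(t)\ge 1+\min\{r(t'),r(t'')\},$$

*with equality if $r(t')\ne r(t'')$.*

*Proof.* Take $t$ vertical. For any smooth $k$,

$$\frac{d}{dx}\int_a^b g\,k\,dy=b'g(b)k(x,b)-a'g(a)k(x,a)+\int_a^b g\,k_x\,dy. \tag{3}$$

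By induction on $n$, every integral of this form is $C^{n+1}$ wherever $a,b$ are smooth and $g\circ a$, $g\circ b$ are $C^n$. Since $pf=\int_a^b Fw\,dy-\int_a^b gw\,dy$, the same is true of $f$. This gives the inequality.

At ordinary points $a'$ and $b'$ are non-zero, so $g\circ a$ and $g\circ b$ have exactly the orders of the neighboring chords. If one order is $n$ and the other is larger, exactly one term on the right of (3), with $k=w$, fails to be $C^{n+1}$. Then $f$ is not $C^{n+2}$. □

**Definition 3.1.** A *path* is a sequence $z_0,z_1,\dots$ in $\Gamma$ obtained by applying $\sigma_1$ and $\sigma_2$ alternately, starting with either. Its chords are $t_k=[z_k,z_{k+1}]$. It is *free* if $z_1,z_2,\dots$ are all ordinary.

Lemma 3.1 allows singularities arriving at the two ends of a chord to cancel. On a free path they never do.

**Lemma 3.2.** *Along a free path, $r(t_k)=r(t_0)+k$.*

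*Proof.* Fix $k\ge1$ and let $m=\min_{j\ge k}r(t_j)$. If $m$ is finite, a chord attaining it has a neighbor of order at most $m-1$. That neighbor can only be $t_{k-1}$. Hence $r(t_k)\ge r(t_{k-1})+1$, which also holds if $m=\infty$.

If $r(t_{k-1})$ is finite, it follows that $r(t_{k+1})>r(t_{k-1})$. The equality case of Lemma 3.1 then gives $r(t_k)=r(t_{k-1})+1$. □

## 4 Supports with corners

We next show that corners do create singularities.

**Lemma 4.1.** *Let $\Omega$ be a polygon, and let a free path start at a corner $c$. There is a non-zero linear functional $\Lambda$ of $F$, continuous in the $C^1$ norm, such that $\Lambda(F)\ne0$ implies*

- *$r(t_0)=0$ if $c$ is not an extreme point;*
- *$r(t_0)=1$ if $c$ is an extreme point.*

*Proof.* We may suppose that $t_0$ is vertical with upper end $c=(x_0,y_0)$. Let $s_-\ne s_+$ be the slopes of $b$ on the two sides of $x_0$. Differentiating (2) at nearby $x\ne x_0$ gives

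$$pf'=b'\,(Rw)(x,b)-a'\,(Rw)(x,a)+\int_a^b(F_xw+Rw_x)\,dy. \tag{4}$$

Therefore

$$f'(x_0+)-f'(x_0-)=\frac{(s_+-s_-)\,w(c)}{p(x_0)}\,R(c). \tag{5}$$

Let $\chi_\varepsilon(z)=\chi((z-c)/\varepsilon)$, where $\chi$ is smooth and compactly supported with $\chi(0)=1$.

If $c$ is not extreme, take $\Lambda(F)=R(c)$. Both chords through $c$ have positive length, so $F=\chi_\varepsilon$ has $\|m_i\|_\infty=O(\varepsilon)$. Lemma 2.1 shows that $\Lambda$ is continuous and that $\Lambda(\chi_\varepsilon)\to1$. The assertion follows from (5).

Otherwise $c$ is the top point. The horizontal chords shrink to it, so (2) forces $R(c)=0$, and $f$ is $C^1$ near $x_0$. Take

$$\Lambda(F)=F_x(c)-f'(x_0). \tag{6}$$

By (4) and Lemma 2.1, this functional is continuous and $\Lambda((x-x_0)\chi_\varepsilon)\to1$.

It remains to show that $\Lambda(F)=0$ if $f$ is $C^2$ near $x_0$. In that case $g$ is $C^1$ up to $y_0$, being a weighted average of $F-f$ over a chord with ends $x_0+(y-y_0)/s_\pm$. Put $\alpha=R_x(c)=\Lambda(F)$ and $\beta=R_y(c)$. To first order, the second condition in (2) says

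$$\beta=-\frac\alpha2\left(\frac1{s_-}+\frac1{s_+}\right).$$

By Lemma 3.1, $g$ is also $C^1$ near $a(x_0)$. We may therefore differentiate (4) on each side of $x_0$ and subtract the limits. Dividing by $(s_+-s_-)w(c)$ leaves

$$f'(x_0)=\alpha+\beta(s_++s_-)+F_x(c),$$

that is, $2\alpha+\beta(s_++s_-)=0$. Eliminating $\beta$ gives $\alpha(s_+-s_-)^2=0$. □

Equation (5) has a direct reading: the kink in a main effect at a corner is proportional to the interaction at that corner.

We say that a property holds for *typical* $F$ if it holds outside the kernel of a non-zero, $C^1$-continuous linear functional. Polynomials are dense in that norm, so such a property holds for at least one monomial.

**Theorem 4.1.** *Let $\Omega$ be a polygon, with any smooth positive weight. Exactly one of the following cases occurs.*

1. *Every corner is periodic under $\gamma$. Then the main effects of every smooth $F$ are smooth outside a fixed finite set.*
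2. *The rotation number is rational, but some corner is not periodic. Then the main effects are smooth outside a fixed countable closed set, and for typical $F$ both have infinitely many singular points.*
3. *The rotation number is irrational. Then for typical $F$ neither main effect is smooth on any interval.*

*Proof.* Let $\mathcal O$ consist of the $\gamma$-orbits of the corners and their images under $\sigma_1$. It is invariant under both involutions, and it contains the extreme points. A chord with no end in $\mathcal O$ has ordinary ends, and its neighbors are chords of the same kind. By Lemma 3.1, the least order of such chords cannot be finite. So $f$ and $g$ are smooth outside the projections of $\overline{\mathcal O}$. This set is finite in case 1, and it is countable in case 2 by fact 1.

Now let $c$ be a non-periodic corner. The path $c,\sigma_1c,\gamma c,\sigma_1\gamma c,\dots$ visits each point at most twice. It therefore makes a last visit to a corner and is free from there on. By Lemmas 4.1 and 3.2, for typical $F$ all subsequent chords have finite and distinct orders. This gives infinitely many singular points of each effect. In case 3 they are dense by fact 2. □

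## 5 Smooth supports

Parametrize the boundary of an oval as $(x(\theta),y(\theta))$ with $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and set

$$u=f\circ x,\qquad v=g\circ y .$$

Near a critical point of $x$ there is a coordinate $s$ in which $x=\text{const}\pm s^2$ and $\sigma_1s=-s$. So $\sigma_1$ is smooth. A smooth even function is a smooth function of $s^2$ (Whitney 1943), so $f$ is smooth on $I_1$ exactly when $u$ is smooth on $\mathbb T$. The same statements hold for $y$, and they hold with "analytic" in place of "smooth" when $\Gamma$ is analytic.

**Theorem 5.1.** *On an oval with a smooth positive weight, every smooth function has smooth main effects.*

*Proof.* Suppose $u,v\in C^n(\mathbb T)$, as holds for $n=0$. The argument following (3) shows that $f$ and $g$ are $C^{n+1}$ on the open intervals. Thus $u$ is $C^{n+1}$ away from the critical points of $x$. Near such a point, put $y_s(\theta)=s\,y(\theta)+(1-s)\,y(\sigma_1\theta)$ and write

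$$u(\theta)=\frac{\int_0^1\{(F-g)w\}(x(\theta),y_s(\theta))\,ds}{\int_0^1w(x(\theta),y_s(\theta))\,ds}.$$

This involves $g$ only near an interior point of $I_2$, so $u$ is $C^{n+1}$ there too. The same argument applies to $v$. □

## 6 Analytic supports

The last proof gains one derivative at each step, but gives no useful bound on the sizes of the derivatives. Their growth depends on the whole boundary.

**Definition 6.1.** An analytic oval is *marginally elliptic* if some map $(x,y)\mapsto(\phi(x),\psi(y))$ carries it onto a solid ellipse, where $\phi$ and $\psi$ are analytic with non-vanishing derivatives on $I_1$ and $I_2$.

**Lemma 6.1.** *An analytic oval is marginally elliptic if and only if $\Gamma$ has a regular analytic parametrization in which $\sigma_i\theta=2\omega_i-\theta$ for constants $\omega_1,\omega_2$.*

*Proof.* After centering and scaling each variable, an ellipse is the curve $(\cos(\theta-\omega_1),\cos(\theta-\omega_2))$. This parametrization has the stated property, and marginal transformations preserve it.

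Conversely, if $x$ is even about $\omega_1$, it is an analytic function of $\cos(\theta-\omega_1)$. That function has non-vanishing derivative because $x$ has only two critical points, both nondegenerate. The same holds for $y$. □

Until Theorem 6.1 we take $w$ uniform. Let

$$\lambda_1=y-y\circ\sigma_1,\qquad\lambda_2=x-x\circ\sigma_2$$

be the signed lengths of the chords. On $\mathbb T$, the function $\lambda_i$ vanishes only at the fixed points of $\sigma_i$, and these zeros are simple. Conditions (2) become

$$\lambda_1u+\int_{\sigma_1\theta}^{\theta}v\,dy=N_1,\qquad \lambda_2v+\int_{\sigma_2\theta}^{\theta}u\,dx=N_2, \tag{7}$$

where $N_1=\lambda_1\,(m_1\circ x)$ and $N_2=\lambda_2\,(m_2\circ y)$. The integrals do not depend on the arc chosen, since $\oint v\,dy=\oint u\,dx=0$. We write $S_\delta$ for the strip $|\operatorname{Im}\theta|<\delta$ in $\mathbb C/2\pi\mathbb Z$.

### 6.1 Sufficiency

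**Lemma 6.2.** *On a marginally elliptic oval, analytic functions have analytic main effects.*

*Proof.* Use the parametrization of Lemma 6.1, so that both involutions preserve every strip. The function $m_1\circ x=\int_0^1F(x,y_s)\,ds$ is analytic on $\mathbb T$, and so is $m_2\circ y$. Choose $\delta$ so that these functions, $x$ and $y$ are holomorphic near $\overline{S_\delta}$, and the $\lambda_i$ have no non-real zeros there.

Let $B$ be the Banach space of pairs $(u,v)$, continuous on $\overline{S_\delta}$ and holomorphic inside, with $u\circ\sigma_1=u$ and $v\circ\sigma_2=v$. The operator $K$ acts on $B$ by forming the integrals in (7) and dividing by $\lambda_i$. Integration is compact by the Arzelà–Ascoli theorem. The integrals vanish at the zeros of $\lambda_i$, and division is bounded on such functions by the maximum principle. So $K$ is compact.

By restriction to $\mathbb T$, the kernel of $I+K$ is spanned by $(1,-1)$. As in Lemma 2.1, the range is then the hyperplane $Em_1=Em_2$. So (7) has a solution in $B$, and by uniqueness it gives the effects up to constants. □

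### 6.2 Necessity

Assume throughout this subsection that every analytic function has analytic effects. By linearity this includes complex-valued functions. We will place a pole of $F$ at a complex point and follow its echoes. This confines the complex orbits of the billiard enough to produce an invariant metric.

**Test functions.** Let $q(x,y)=(x-\tilde a(y))(\tilde b(y)-x)$. It vanishes on $\Gamma$ and is positive inside. It is analytic, because $\tilde a+\tilde b$ and $\tilde a\tilde b$ pull back to analytic $\sigma_2$-invariant functions on $\mathbb T$. For $\Phi$ analytic on $I_1$, take $F_\Phi=\partial_x\{\Phi(x)q(x,y)\}$. Integrating along chords gives

$$N_2=0,\qquad N_1=\frac{d\{(\Phi\circ x)P\}}{dx},\qquad P(\theta)=\int_{y(\sigma_1\theta)}^{y(\theta)}q(x(\theta),s)\,ds ,$$

where $d/dx=x'(\theta)^{-1}d/d\theta$. The function $P$ is analytic, odd under $\sigma_1$ and not identically zero.

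**Neighborhoods.** Fix a strip $S=S_\delta$ so thin that:

- $x,y,P,\sigma_1,\sigma_2$ are holomorphic on a strip containing $\overline S$ and both $\sigma_i(\overline S)$;
- $x',y',P,\lambda_1,\lambda_2$ have no non-real zeros in $\overline S$;
- $x(\theta)\notin I_1$ for non-real $\theta\in\overline S$.

The last condition holds near regular points of $x$ by the inverse function theorem, and near critical points by the normal form $x=\text{const}\pm s^2$.

Choose $\varepsilon>0$ smaller than the distance from $x(\partial S)$ to $I_1$, and put

$$Z=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,I_1)>\varepsilon\},\qquad Q=\{\theta\in\overline S:x(\theta)\notin Z\}.$$

Then $Q$ is a compact neighborhood of $\mathbb T$ contained in $S$. For $\zeta\in Z$, let $(u_\zeta,v_\zeta)$ be the effects for $\Phi(x)=1/(x-\zeta)$, and let $N_\zeta$ be the corresponding $N_1$.

**Lemma 6.3.** *All the pairs $(u_\zeta,v_\zeta)$, $\zeta\in Z$, extend holomorphically to one strip $V\subset Q$.*

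*Proof.* Let $H$ be the Banach space of bounded holomorphic functions on the open $\varepsilon$-neighborhood of $I_1$. It contains each $1/(x-\zeta)$. Let $H_n$ be the set of $\Phi\in H$ for which the pair $(u,v)$ belonging to $F_\Phi$ extends holomorphically to $S_{1/n}$ with bound $n$.

These sets are convex and symmetric. They are closed by Lemma 2.1 and Montel's theorem, and they cover $H$ by assumption. By Baire's theorem one of them contains a ball about the origin. By scaling, all the effects extend to its strip, which we may shrink to lie in $Q$. □

**Transport of germs.** Let $\mathcal X$ be the space of germs, at points of $S$, of families of pairs of meromorphic functions indexed by $Z$. All members of a family must be defined on a common neighborhood. With its usual sheaf topology $\mathcal X$ is Hausdorff, by the identity theorem, and the projection $\pi:\mathcal X\to S$ is a local homeomorphism. We identify $V$ with the open subset of $\mathcal X$ formed by the germs of the family in Lemma 6.3.

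Suppose $\theta$ and $\sigma_i\theta$ both lie in $S$. Define a map $\tau_i$ from germs $(u,v)$ at $\theta$ to germs $(\hat u,\hat v)$ at $\sigma_i\theta$, separately for each index $\zeta$, by

$$\begin{aligned}
\tau_1:&\quad \sigma_1^*\hat u=u, &\quad \sigma_1^*(\hat v\,dy)&=v\,dy+d(\lambda_1u)-dN_\zeta,\\
\tau_2:&\quad \sigma_2^*\hat v=v, &\quad \sigma_2^*(\hat u\,dx)&=u\,dx+d(\lambda_2v).
\end{aligned}\tag{8}$$

Here $\sigma_i^*$ denotes pullback. Each $\tau_i$ is continuous on its open domain. It is an involution because $\lambda_1$ and $N_\zeta$ are odd under $\sigma_1$, and $\lambda_2$ is odd under $\sigma_2$. Differentiating (7) shows that $\tau_i$ acts as $\sigma_i$ on $\mathbb T\subset V$.

**Lemma 6.4.** *Let $\xi_0,\dots,\xi_n\in\mathcal X$ be obtained by applying $\tau_1$ and $\tau_2$ alternately. If $\xi_0,\xi_n\in V$, then every $\theta_j=\pi(\xi_j)$ lies in $Q$.*

*Proof.* Suppose that $\zeta=x(\theta_i)\in Z$ for some $i$. Then $0<i<n$, and no $\theta_j$ is real, since the involutions preserve $\mathbb T$. One of the two steps adjacent to $i$ uses $\tau_1$, and $\sigma_1$ preserves $x$. So there is a first $j$ with $x(\theta_j)=\zeta$ and $\xi_{j+1}=\tau_1\xi_j$.

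Follow the member of the family indexed by this $\zeta$. At non-real points of $S$, the forms $dx,dy$ and the functions $\lambda_1,\lambda_2$ do not vanish. At these points $dN_\zeta$ is holomorphic, except for a pole of order exactly three where $x=\zeta$. Hence our member is holomorphic in $\xi_0,\dots,\xi_j$. In $\xi_{j+1}$, the component $v$ has a pole of order three and $u$ has none.

Suppose that the component just computed has a pole of order $m\ge3$, and the other has at most a pole of lower order. The next step of (8) copies the first component and recomputes the second from its derivative. The result has a pole of order exactly $m+1$, since neither the undifferentiated term nor $dN_\zeta$ can cancel it. By induction $\xi_n$ has a pole, which contradicts $\xi_n\in V$. □

**Lemma 6.5.** *The strip $V$ embeds in a Riemann surface $\mathcal M$ on which $\sigma_1|_{\mathbb T}$ and $\sigma_2|_{\mathbb T}$ extend to holomorphic involutions.*

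*Proof.* Let $D$ be the free product of two groups of order two, with generators acting as $\tau_1$ and $\tau_2$. For $\mu\in D$, say that $\mu\xi$ is defined if the letters of the reduced word for $\mu$ can be applied to $\xi$ in succession. If $\nu(\mu\xi)$ is defined, then $(\nu\mu)\xi$ is defined and equal to it, because reducing a word only removes retraced steps. Consequently

$$(\mu,\xi)\sim(\nu,\xi')\iff(\nu^{-1}\mu)\xi=\xi'$$

is an equivalence relation on $D\times V$. Its quotient $\mathcal M$ is a union of open copies of $V$ with holomorphic transition maps. The copies all share the circle $\mathbb T$, so $\mathcal M$ is connected.

To see that $\mathcal M$ is Hausdorff, it suffices to show that the graph of each $\mu$ is closed in $V\times V$. Suppose $(\xi_k,\mu\xi_k)\to(\xi,\xi')$ in $V\times V$. By Lemma 6.4, all the germs between $\xi_k$ and $\mu\xi_k$ project into the compact set $Q$. By continuity, the successive images of $\pi(\xi)$ under the corresponding $\sigma_i$ also lie in $Q\subset S$. So $\mu\xi$ is defined. It equals $\xi'$ because $\mu$ is continuous and $\mathcal X$ is Hausdorff.

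Finally, $D$ acts holomorphically on $\mathcal M$ by $\nu[\mu,\xi]=[\nu\mu,\xi]$, and its generators restrict to $\sigma_1$ and $\sigma_2$ on $\mathbb T$. □

### 6.3 The characterization

**Theorem 6.1.** *Let $\Omega$ be an analytic oval, and let $w=w_1(x)w_2(y)$ on $\Omega$, with $w_i$ positive and analytic on $I_i$. Then every analytic function on $\Omega$ has analytic main effects if and only if $\Omega$ is marginally elliptic.*

*Proof.* Taking primitives of $w_1$ and $w_2$ as new variables makes the weight uniform and changes neither property. Sufficiency is then Lemma 6.2.

For necessity, take $\mathcal M$ from Lemma 6.5. If it is the sphere, $\gamma$ is a Möbius map with no fixed point on $\mathbb T$. Its one or two fixed points form a set invariant under both involutions, and we delete them.

By the uniformization theorem, the surface now carries a complete conformal metric of constant non-positive curvature, unique up to a constant factor. A holomorphic involution multiplies this metric by a positive constant whose square is one, so it is an isometry. Normalized arc length along $\mathbb T$ is therefore an analytic parameter in which $\sigma_1$ and $\sigma_2$ are orientation-reversing isometries of the circle. These are reflections, and Lemma 6.1 applies. □

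**Corollary 6.1.** *In the setting of Theorem 6.1, analyticity is inherited if the rotation number of $\gamma$ is Diophantine. It is not inherited if $\gamma$ has both periodic and non-periodic points.*

*Proof.* In the first case, fact 3 gives an analytic parameter in which $\gamma$ is an irrational rotation. The relation $\sigma_i\gamma=\gamma^{-1}\sigma_i$ makes $\sigma_i\theta+\theta$ invariant under that rotation, and hence constant. In the second case $\gamma$ cannot be conjugate to a product of two reflections. □

## 7 Two demonstrations

### 7.1 A tilted rectangle

We return to $F=xy$ with uniform measure on (1). Put $\kappa=(A-1)/2$. The corners are $\pm(\kappa,\kappa+1)$ and $\pm(\kappa+1,\kappa)$, and all four are extreme.

**Theorem 7.1.** *If $A$ is rational, the main effects of $xy$ on $\Omega_A$ are smooth outside a finite set. If $A$ is irrational, they are smooth on no interval. In that case the $k$th chord of the path that starts vertically from the top corner has order exactly $k+1$, for $k=0,1,\dots$*

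*Proof.* Measure arc length clockwise from the top corner, taking a short side as the unit. The corners lie at $0,1,1+A,2+A$ modulo $2+2A$. All edges have slope $\pm1$, so $\sigma_2\theta=-\theta$ and $\sigma_1\theta=2-\theta$. Thus $\gamma$ is a rotation through $1/(1+A)$ of a turn, and the rational case follows from Theorem 4.1.

For irrational $A$ the path $0,2,-2,4,-4,\dots$ is free, and its chords of each direction are dense. By Lemmas 3.2 and 4.1, we need only show that the functional (6), which here is $\kappa+1-f'(\kappa)$, is non-zero.

By symmetry and uniqueness, $f$ is even and we may shift constants so that $f=g$. Since $R$ vanishes at every corner, (4) shows that $f$ is $C^1$ on the open interval. Let $h=f-x^2/2$, so that $-R=(x-y)^2/2+h(x)+h(y)$. With $U$ uniform on $[-1,1]$, condition (2) reads

$$\begin{aligned}
h(x)&=-\tfrac16-Eh(x+U), && |x|\le\kappa,\\
h(\kappa+s)&=-\tfrac12s^2-\tfrac16(1-s)^2-Eh(\kappa+(1-s)U), && 0\le s\le1 .
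\end{aligned}$$

Put $\eta=h'$. Differentiating the second line for $0<s<1$ gives

$$\eta(\kappa+s)=\frac{1-4s}{3}+E\{U\eta(\kappa+(1-s)U)\}. \tag{9}$$

So the odd function $\eta$ extends continuously to the endpoints, and (9) holds for $0\le s\le1$. The first line gives $\eta(x)=-E\eta(x+U)$ for $|x|\le\kappa$.

Let $L=\max|\eta|$. If this maximum is attained at $x\in[0,\kappa]$, the last identity shows that it is also attained at $x+1$. It is therefore attained in $[\kappa,\kappa+1]$, where (9) gives $L\le1+L/2$. Hence $L\le2$.

Substituting this bound in (9) gives $\eta(\kappa+s)\le4(1-s)/3$. Using (9) once more, at $s=0$,

$$\eta(\kappa)=\frac13+\frac12\int_0^1s\{\eta(\kappa+s)-\eta(\kappa-s)\}\,ds\le\frac13+\frac19+\frac12=\frac{17}{18}.$$

Thus $\kappa+1-f'(\kappa)=1-\eta(\kappa)\ge1/18$. □

### 7.2 A perturbed disc

In polar coordinates $(\varrho,\varphi)$, take uniform measure on $\varrho\le1+\varepsilon\sin4\varphi$. For small $\varepsilon\ne0$ this is a strictly convex analytic oval.

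The boundary points on the diagonals form a square with sides parallel to the axes, so they are fixed by $\gamma^2$. By rotational symmetry, the tangent slopes at these points are $s,-1/s,s,-1/s$. Here $s$ is close to $-1$ but differs from it, because $d\varrho/d\varphi=-4\varepsilon$ there. Following an infinitesimal displacement around the square gives $(\gamma^2)'=s^{-4}\ne1$.

The oval is therefore not marginally elliptic. By Theorems 5.1 and 6.1, some analytic function has a main effect that is smooth but not analytic. The same is true on all nearby analytic ovals, since hyperbolic periodic points persist.

## 8 Diagnostics in higher dimensions

To obtain the effect of one input $x$ among $d$, Hooker (2007, equation (6)) treats the remaining inputs $z$ as a single variable and minimizes $E\{F-f(x)-G(z)\}^2$. Our results apply to this effect when the dependence passes through one index.

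**Lemma 8.1.** *Suppose that $x$ and $z$ are conditionally independent given a scalar $y=y(z)$, and that $F$ is square integrable. Then the minimizing functions $f$ are those of the bivariate problem for $\bar F=E(F\mid x,y)$.*

*Proof.* Put $f^\circ=f-E(f\mid z)=f-E(f\mid y)$. Minimizing over $G$ leaves

$$E\{F-E(F\mid z)\}^2-2E(Ff^\circ)+E\{(f^\circ)^2\}.$$

Since $f^\circ$ is a function of $(x,y)$, we have $E(Ff^\circ)=E(\bar Ff^\circ)$. Up to a constant, this is the bivariate criterion after minimizing over $g$. □

The preceding theorems thus hold for every $d$, with their hypotheses placed on $\bar F$ and the law of $(x,y)$. Every bivariate function arises as $\bar F$, by taking $F$ to depend on $z$ only through $y$. The examples therefore carry over as well.

## 9 Conclusion

Restricting the functional ANOVA to the support of the inputs removes extrapolation, but it makes the regularity of each effect depend on the whole boundary. A corner can produce singularities far from its own coordinates, and these can be dense. Even an analytic boundary preserves analyticity, under a truncated product weight, only if it is marginally elliptic.

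Only the first few echoes of a corner will be visible in a plot, but the results also limit how well effects can be approximated. By Bernstein's theorem, a function on a compact interval has polynomial approximations with geometrically decreasing uniform error exactly when it is analytic (DeVore and Lorentz 1993). Theorem 6.1 therefore identifies the ovals on which such a rate is available for the effects of every analytic function.

We have not settled whether Theorem 6.1 holds for analytic weights that are not of product form. Nor have we treated supports with holes, or dependence that cannot be reduced to a single index.
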